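# A Short Proof of the Conic Approximation for Distributionally Robust Chance Constraints with Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributionally robust (DR) chance constraints protect a power system against every distribution in a prescribed family. For a single linear constraint and the family of log-concave distributions with a given mean, supported in an ellipsoid centered at that mean, Li, Mathieu, and Jiang found a conservative second-order cone approximation at violation levels $\epsilon\le 1/4$. Their proof solves an optimization problem over distributions. We obtain the same constraint from one application of Jensen's inequality, conditioned on a suitable event. The proof starts from the definition of log-concavity and covers violation levels up to about $0.447$. A second short argument shows that their relaxing approximation is exact for $\epsilon\le 1/3$.**

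***Index Terms*—Chance constraint, distributionally robust optimization, log-concave distribution, Jensen's inequality**

## I. Introduction

Wind and load forecast errors can push a power system past its limits, and their distribution is rarely known. A DR chance constraint responds by bounding the violation probability over a whole family of distributions. Li, Mathieu, and Jiang [1] studied the family specified by a mean, an ellipsoidal support, and log-concavity. Their main theorem [1, Theorem 4.1] gives a second-order cone (SOC) constraint that implies the DR chance constraint.

The only proof of that theorem known to us is the original one. After projecting to one dimension, it deforms a tangent to the logarithm of the cumulative distribution function (CDF) in two stages, which yields a two-parameter family of worst-case candidates. It then solves a nonconvex program over this family by eliminating a parameter, separating cases, and using the monotonicity of an auxiliary ratio.

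Our starting point is a classical device. Applying Jensen's inequality to the logarithm of a survival function, and then drawing a chord, gives the exponential bound for increasing-failure-rate distributions [2, Ch. 2]. Fradelizi et al. [3, Lemma 2.1] use the same Jensen step to prove Grünbaum-type inequalities. In the present problem the device uses only one end of the support, and so it gives a weaker constant than [1]. Conditioning before applying it brings in the other end and recovers the constant exactly. Among related results, Letwin and Yaskin [4] bound the volume cut from a convex body by a hyperplane away from its centroid. Grechuk and Zabarankin [5] exactly reformulate centered two-sided log-concave chance constraints when the covariance, rather than the support, is known.

This paper makes two contributions. 1) We prove the theorem of [1], with the same constant and a larger range of $\epsilon$, by one chain of inequalities and a chord. No reduction to worst-case distributions or optimization over them is needed. 2) As a separate supplement, we show that the relaxing approximation of [1] is exact for $\epsilon\le 1/3$. In that range, this supplies the exact reformulation that [1] left for future work.

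Section II fixes the notation, and Section III passes to one dimension. Section IV proves the two theorems. Section V revisits the case study of [1], and Section VI concludes.

## II. Distributionally Robust Chance Constraints

### A. Formulation

Let $\xi\in\mathbb R^n$ be a random vector with distribution $\mathbb P_\xi$, and let $a(x)\in\mathbb R^n$ and $b(x)\in\mathbb R$ be affine in a design vector $x$. Given a violation level $\epsilon\in[0,1)$ and an ambiguity set $\mathcal D_\xi$, the constraint of interest is

$$\inf_{\mathbb P_\xi\in\mathcal D_\xi}\mathbb P_\xi\left(a(x)^T\xi\le b(x)\right)\ge 1-\epsilon. \tag{1}$$

### B. Ambiguity Set

*Definition 2.1:* A distribution $\mathbb P$ is log-concave if

$$\mathbb P(\theta A+(1-\theta)B)\ge \mathbb P(A)^\theta\,\mathbb P(B)^{1-\theta} \tag{2}$$

whenever $A,B$ are nonempty Borel sets and $0<\theta<1$.

Fix $\mu\in\mathbb R^n$, $\Sigma\succ0$, and $r\ge0$. Throughout, $\mathcal D_\xi$ is the set called $\mathcal D^1_\xi$ in [1]:

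$$\mathcal D_\xi=\left\{\mathbb P_\xi\text{ log-concave}:\ \mathbb E[\xi]=\mu,\ \ \|\Sigma^{-\frac12}(\xi-\mu)\|_2\le r\text{ almost surely}\right\}.$$

## III. Projection Property

Fix $x$ and write $a=a(x)$, $b=b(x)$, and $\rho=r\|\Sigma^{\frac12}a\|_2$. If $\rho=0$, then $a^T\xi=a^T\mu$ almost surely, so (1) and every SOC constraint below reduce to $a^T\mu\le b$. We therefore assume $\rho>0$ in the proofs.

*Lemma 3.1:* Let $\mathbb P_\xi\in\mathcal D_\xi$, and let $F$ be the CDF of

$$\zeta=\frac12+\frac{a^T(\xi-\mu)}{2\rho}.$$

Then $\mathbb E[\zeta]=1/2$, $\zeta\in[0,1]$ almost surely, and both the distribution of $\zeta$ and the function $F$ are log-concave. Moreover, for every $t\in\mathbb R$,

$$a^T\mu+(2t-1)\rho\le b\quad\Longrightarrow\quad \mathbb P_\xi(a^T\xi\le b)\ge F(t). \tag{3}$$

*Proof:* The mean and (3) follow from $a^T\xi=a^T\mu+(2\zeta-1)\rho$. The Cauchy–Schwarz inequality gives $|a^T(\xi-\mu)|\le\rho$, so $\zeta\in[0,1]$. The affine map $T:\xi\mapsto\zeta$ satisfies

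$$\theta T^{-1}(A)+(1-\theta)T^{-1}(B)\subseteq T^{-1}(\theta A+(1-\theta)B),$$

so the distribution of $\zeta$ inherits (2). Taking $A=(-\infty,s]$ and $B=(-\infty,t]$ shows that $F$ is log-concave. ■

We also use the usual quantile representation. Let $Q(u)=\min\{t:F(t)\ge u\}$ for $0<u<1$, and let $U$ be uniform on $(0,1)$. Since $Q(U)$ has CDF $F$, when bounding $F$ we may take

$$\zeta=Q(U),\qquad\text{so that}\qquad F(\zeta)\ge U. \tag{4}$$

## IV. Main Results

### A. Conservative Approximation

Let $d^*\approx-1.594$ be the negative solution of

$$e^{d}=1+d/2. \tag{5}$$

The strictly convex function $e^d-1-d/2$ vanishes at $d^*$ and $0$ and is negative at $-3/2$. Hence $d^*<-3/2$, and $1-e^{1+d^*}>1-e^{-1/2}>1/4$. The following statement therefore contains [1, Theorem 4.1].

*Theorem 4.1:* If $\epsilon\le 1-e^{1+d^*}\approx0.4477$, and in particular if $\epsilon\le1/4$, then (1) holds whenever

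$$a(x)^T\mu+\left[1-\frac{2\log(1-\epsilon)}{d^*}\right]r\|\Sigma^{\frac12}a(x)\|_2\le b(x). \tag{6}$$

*Proof:* Take any $\mathbb P_\xi\in\mathcal D_\xi$ and write $d=d^*$. By (5), the event $E=\{U>e^d\}$ has probability $-d/2$. Since $\zeta$ is nonnegative with mean $1/2$, we have $\mathbb E[\zeta\mid E]\le-1/d$. The function $\log F$ is nondecreasing and concave on the interval $\{F>0\}$, which contains $\zeta$. Jensen's inequality, (4), and (5) now give

$$\begin{aligned}
\log F(-1/d)&\ \ge\ \mathbb E[\log F(\zeta)\mid E]\ \ge\ \mathbb E[\log U\mid E]\\
&\ =\ \frac{e^d-1-de^d}{-d/2}\ =\ 2e^d-1\ =\ 1+d.
\end{aligned}$$

Also $\log F(1)=0$. A concave function lies above its chords, so

$$\log F(t)\ge d(1-t)\qquad\text{for }-1/d\le t\le1. \tag{7}$$

The point $t=1-\log(1-\epsilon)/d$ lies in this interval because $1+d\le\log(1-\epsilon)\le0$. At this point, (7) reads $F(t)\ge1-\epsilon$, and (6) is the premise of (3). Hence $\mathbb P_\xi(a^T\xi\le b)\ge1-\epsilon$. ■

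The proof uses log-concavity only through $F$. It therefore also covers the larger class treated in the proof in [1], namely all distributions on $[0,1]$ with mean $1/2$ and a log-concave CDF. For that class, (6) is necessary as well, because the CDF equal to $e^{d^*(1-t)}$ on $[0,1]$ has mean $1/2$ by (5) and attains (7). This example also explains the choice of $E$: it has an atom of mass $e^{d^*}$ at zero, which is exactly what the conditioning discards.

### B. Exact Reformulation

A log-concave distribution cannot have such an atom, so there is room to improve (6). For this supplement only, we use Borell's characterization [6]: a distribution on $\mathbb R$ is log-concave if and only if it is a point mass or has a log-concave density.

*Theorem 4.2:* If $\epsilon\le1/3$, then (1) holds if and only if

$$a(x)^T\mu+(1-2\epsilon)\,r\|\Sigma^{\frac12}a(x)\|_2\le b(x). \tag{8}$$

*Proof:* Necessity was observed in [1, (20)]. The vector

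$$\xi=\mu+(2U-1)\frac{r\Sigma a}{\|\Sigma^{\frac12}a\|_2} \tag{9}$$

is uniform on a diameter of the ellipsoid, so its distribution belongs to $\mathcal D_\xi$. It satisfies $a^T\xi=a^T\mu+(2U-1)\rho$, and thus (1) forces (8).

For sufficiency, by (3) we need only show that $F(u)\ge u$ for $2/3\le u\le1$. This is clear if $u=1$ or if $\zeta=1/2$ almost surely. Otherwise, $\zeta$ is concentrated on an interval $(\alpha,\beta)\subseteq(0,1)$ on which it has a positive log-concave density $f$, and $Q'=1/(f\circ Q)$.

The continuous function $f\circ Q$ has the nonincreasing right derivative $(\log f)'_+\circ Q$, so it is concave (a known fact; see Bobkov [7]). Its reciprocal $Q'$ is therefore convex. As $\alpha\ge0$, the function

$$R(u):=\frac{Q(u)}{u}=\frac{\alpha}{u}+\int_0^1Q'(su)\,ds$$

is convex on $(0,1)$ too. Jensen's inequality for the density $2u$, whose mean is $2/3$, yields

$$R(2/3)\le\int_0^1 2u\,R(u)\,du=2\,\mathbb E[\zeta]=1. \tag{10}$$

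Since $R(u)\to\beta\le1$ as $u\to1$, convexity gives $R\le1$ on $[2/3,1)$. There $Q(u)\le u$, and so $F(u)\ge u$. ■

Inequality (10) is a form of the known Radau quadrature bound for functions with a convex derivative; see [8].

The threshold $1/3$ cannot be raised. For $\delta>0$, consider the quantile function $Q_\delta(u)=c_\delta\log(1+\delta u)$, with $c_\delta$ chosen to make the mean $1/2$. Its density is exponential on $[0,Q_\delta(1)]$ and hence log-concave. Integrating $Q_\delta(u)\ge uQ_\delta(1)$ shows that $Q_\delta(1)\le1$. As $\delta\to0$,

$$Q_\delta(u)=u+\delta\,u(2-3u)/6+O(\delta^2).$$

If $1/3<\epsilon<1$, then $Q_\delta(1-\epsilon)>1-\epsilon$ for small $\delta$. Replacing $U$ by $Q_\delta(U)$ in (9) shows that (1) fails whenever $\rho>0$ and (8) holds with equality.

## V. Case Study

The cost comparison on the modified IEEE 9-bus system in [1] uses individual chance constraints with $\epsilon\le1/4$. By Theorem 4.2, the costs reported there for the relaxing approximation are the optimal costs of the DR problem itself. For example, at $\epsilon=5\%$ the coefficients in (6) and (8) are about $0.936$ and $0.900$. With 5000 data points, [1, Table I] reports average costs of 6104 and 6046 for these two constraints. The cheaper solutions thus also carry the required 95% guarantee for each constraint over $\mathcal D_\xi$. We have run no new simulations.

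## VI. Conclusions and Future Work

The conservative approximation of [1] follows from a conditional Jensen inequality and a chord bound, for every $\epsilon\le1-e^{1+d^*}$. The same two steps, applied to $Q(u)/u$, give an exact SOC reformulation for $\epsilon\le1/3$. Both results concern one linear constraint and a support centered at the mean. Joint constraints and off-center supports are natural next cases.
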